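# Approximating Social Optima in Congestion Games with Submodular Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study congestion games in which each of $n$ players uses one of $m$ facilities and has, for every facility, a non-negative utility that depends on which other players use it. For additive positive externalities, de Keijzer and Schäfer approximate the optimal social welfare within a factor of 2. We determine what happens under diminishing returns.

For monotone submodular utilities given by value oracles, we obtain a randomized polynomial-time algorithm with approximation factor $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$. We show that improving the leading constant is NP-hard, even for explicit coverage functions. For non-negative submodular utilities that need not be monotone, we prove matching bounds of $(4\pm o(1))\ln m/\ln\ln m$. For fractionally subadditive utilities, the trivial factor $m$ is NP-hard to improve for every $m\ge2$.

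Both submodular guarantees also hold with $\min\{m,n\}$ in place of $m$, which improves the $O(\log^3 n)$-approximation of Bhalgat, Gollapudi and Munagala. The lower bound $\Omega(\log m/\log\log m)$ persists when utilities are concave in the number of friends in a fixed social network.

## 1 Introduction

In a congestion game, players choose among shared facilities, and the value of a facility to a player depends on its other users. In the models of Rosenthal [22] and Milchtaich [18], only the number of these users matters. A basic algorithmic question is how well a central authority can assign players to facilities if it wants to maximize the *social welfare*, the sum of all utilities.

In many applications the identities of the other users matter as well. Someone who picks a messaging service or a workplace cares about who else is there. De Keijzer and Schäfer [11] model this by giving player $i$ a value $v_{ije}\ge0$ for meeting player $j$ on facility $e$, and adding up these values. They obtain a 2-approximation algorithm. They also obtain constant factors when players value groups of bounded size, that is, when the other players are *complements*.

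Often the other players are *substitutes*: the first friend on a service matters more than the tenth, and a second colleague with the same expertise adds little. Such preferences are described by submodular functions. In combinatorial auctions, submodular valuations admit a constant-factor approximation [23], so one might expect the same here. However, to our knowledge, the best guarantee for general submodular externalities is the factor $O(\log^3 n)$ of Bhalgat, Gollapudi and Munagala [4], and no super-constant lower bound was known.

In this paper we show that there is no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, we identify the best possible factor as a function of $m$, including its leading constant.

**Our Contributions.** Throughout, every player chooses exactly one facility and all utilities are non-negative. The table lists our main results. The two submodular algorithms are randomized and use value oracles. The hardness results hold for every $\delta>0$ and for explicitly given utilities. In the submodular rows, they hold for every sufficiently large fixed $m$.

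| Utilities | Achievable factor | NP-hard factor |
|---|---|---|
| monotone submodular | $(1+o(1))\frac{\ln m}{\ln\ln m}$ | $(1-\delta)\frac{\ln m}{\ln\ln m}$ |
| submodular | $(4+o(1))\frac{\ln m}{\ln\ln m}$ | $(4-\delta)\frac{\ln m}{\ln\ln m}$ |
| fractionally subadditive, $m\ge2$ | $m$ (trivial) | $m-\delta$ |

The second row allows *mixed* externalities, where a player may like some users and dislike others. When utilities may become negative, mixed externalities are $n^{1-\delta}$-inapproximable already in the additive case [11].

Our algorithm rounds fractional solutions of a linear program that extends the one in [11]. Every facility draws a random threshold and takes the players whose fractional value is well above it. It also invites further players, with odds inversely proportional to the threshold. The invitations have to be paid for on about $\ln m$ scales of the threshold, while each player profits from about $\ln\ln m$ of them. Our reduction from label cover shows that this trade-off is unavoidable. The linear program has exponentially many constraints, and we never solve it. Instead, the rounding procedure suggests a distribution over constraints, against which the players run a no-regret algorithm.

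We also consider two variations. First, $m$ can be replaced by $\min\{m,n\}$ in both submodular guarantees. As a function of $n$ alone, we show only that the exponent of the logarithm is optimal, under a quasi-polynomial-time assumption. Second, the lower bound holds up to a constant factor when each player simply counts her friends in a fixed undirected graph, up to a cap.

**Related Work.** Centralized optimization in anonymous player-specific congestion games was studied by Chakrabarty et al. [9] and by Blumrosen and Dobzinski [5]. The latter give a constant-factor approximation for arbitrary non-negative utilities. Our lower bounds therefore depend on the players being non-anonymous.

Apart from [11], the closest work is that of Bhalgat, Gollapudi and Munagala [4], who allocate competing products to unit-demand agents in a social network. They obtain factors $O(\log n\log(nm))$ for concave externalities and $O(\log^3 n)$ for submodular ones. Etesami [13] applies Lovász and multilinear extensions to utilities that are convex or concave functions of a weighted sum, with weights that are either all positive or all negative. Haghpanah et al. [16] study revenue maximization for a single product with submodular externalities.

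Our problem differs from submodular welfare maximization [23]. The total utility on a facility is generally not a submodular function of its users, because a player and her friend must both be present to create value.

We use several known ideas. Our constraints are a homogeneous form of inequalities of Nemhauser and Wolsey [20], which Calinescu et al. [7] related to independent rounding. Threshold rounding and the correlated sampling in Lemma 6 follow Kleinberg and Tardos [17]. The telescoping argument for resolving conflicts comes from [2,10], and guiding a search by marginal values averaged over scales is in the spirit of Filmus and Ward [15]. Our main reduction combines the partition systems of Feige [14] with the label cover instances of Minzer and Zheng [19]. Superimposing geometrically spaced scales was used for unique coverage by Demaine et al. [12]. Section 3 uses the long code [3].

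## 2 Preliminaries

A game consists of players $N=[n]$, facilities $E=[m]$ with $m\ge2$, and utility functions $u_{i,e}:2^N\to\mathbb Q_{\ge0}$. We adopt the convention that $u_{i,e}$ ignores $i$ herself, so $u_{i,e}(S)=u_{i,e}(S\setminus\{i\})$. The value $u_{i,e}(\emptyset)$ may be positive. For a strategy profile $s\in E^N$, let $S_e=\{j:s_j=e\}$. The social welfare is
$$\Pi(s)=\sum_{i\in N}u_{i,s_i}(S_{s_i}),$$
and $OPT$ is its maximum. An *$\alpha$-approximation algorithm* returns a profile of expected welfare at least $OPT/\alpha$.

We write $u(j\mid T)=u(T\cup\{j\})-u(T)$ and $z^+=\max\{z,0\}$. A function $u$ is *submodular* if $u(j\mid T)\ge u(j\mid T')$ whenever $T\subseteq T'$ and $j\notin T'$. It is *fractionally subadditive* (XOS) if it is a maximum of non-negative additive functions. It is a *coverage function* if every player covers a subset of a weighted universe and $u(S)$ is the weight covered by $S$. Coverage functions are monotone and submodular.

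We denote the welfare maximization problems for monotone submodular, submodular and XOS utilities by MAX-CG-POS-SUB, MAX-CG-MIX-SUB and MAX-CG-XOS, respectively.

Let $U$ be the maximum of $u_{i,e}(S)$ over all $i$, $e$ and $|S|\le1$. Then $U\le OPT$, since we can put $S\cup\{i\}$ on $e$ and everybody else on another facility. For submodular utilities,
$$u_{i,e}(j\mid T)\le U\quad\text{and}\quad u_{i,e}(T)\le nU\qquad\text{for all } i,e,j,T. \tag{1}$$
We may thus assume $U>0$. We describe our algorithms with real numbers. Polynomially many bits of precision change their expected welfare by a negligible fraction of $OPT$.

**Fact 1 (Buchbinder et al. [6]).** *Let $u$ be non-negative and submodular, and let the random set $T$ contain each element with probability at most $p$. Then $\mathbf E[u(S\cup T)]\ge(1-p)u(S)$ for every fixed set $S$.*

A *label cover* instance $\Psi$ consists of a bipartite graph with sides $V$ and $W$, alphabets $A$ and $B$, and a map $\pi_{vw}:A\to B$ for each edge $vw$. Labels $a_v\in A$ and $b_w\in B$ satisfy the edge $vw$ if $\pi_{vw}(a_v)=b_w$. The largest fraction of edges satisfied by a labeling is $\mathrm{val}(\Psi)$. Random vertices $v$ and $w$ are always the endpoints of a uniformly random edge. We write $\mathbf E_{v|w}$ for the expectation over $v$ given $w$.

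**Fact 2 ([1,14,21]).** *There is a constant $\gamma\in(0,1]$ such that, for every $t\ge1$, a SAT instance of size $\nu$ can be transformed in time $\nu^{O(t)}$ into a label cover instance $\Psi_t$. Its value is $1$ if the SAT instance is satisfiable and at most $2^{-\gamma t}$ otherwise.*

*The instance $\Psi_t$ is built from a formula with three distinct variables per clause and five occurrences per variable. The sets $V$ and $W$ consist of all $t$-tuples of clauses and of variables. Two tuples are adjacent if each variable occurs in the corresponding clause. The alphabet $A=[7]^t$ lists the satisfying assignments of the $t$ clauses, $B=\{0,1\}^t$, and $\pi_{vw}$ is restriction.*

**Fact 3 (Minzer and Zheng [19]).** *For every $\delta>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish $\mathrm{val}(\Psi)\ge1-\delta$ from $\mathrm{val}(\Psi)\le q^{-1+\delta}$ for instances with $|A|,|B|\le q$.*

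## 3 Fractionally Subadditive Externalities

For monotone utilities, putting all players on the best single facility is an $m$-approximation, because some facility carries a $1/m$ fraction of the optimal welfare. We first show that the absence of complements does not by itself allow anything better.

**Theorem 1.** *For every fixed $m\ge2$ and $\delta>0$, it is NP-hard to approximate MAX-CG-XOS within $m-\delta$, even if each utility is given as a maximum of constantly many additive functions.*

*Proof.* Take $\Psi_t$ from Fact 2 for a large constant $t$. For every $v\in V$ and every map $z:A\to E$, create a player $(v,z)$ with zero utility. For every $w\in W$ and $e\in E$, create a player $(w,e)$. Her utility is zero outside $e$, and on $e$ it is $\Pr[w]/m$ times
$$\max_{b\in B}\ \mathbf E_{v|w}\Big[\max_{a\in\pi_{vw}^{-1}(b)}\ \Pr_z\big[(v,z)\in S\ \big|\ z(a)=e\big]\Big]. \tag{2}$$
Here $z$ is uniform and an empty maximum is $0$. Degrees and alphabets are constant, so (2) is a maximum of constantly many additive functions of $S$.

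If a labeling satisfies all edges, put $(v,z)$ on $z(a_v)$ and $(w,e)$ on $e$. The welfare is $1$.

Now let $\mathrm{val}(\Psi_t)\le2^{-\gamma t}$, and fix a profile and some $\tau>0$. Let $I_{v,e}(z)$ indicate that $(v,z)$ is on $e$. Its mean $\mu_{v,e}$ satisfies $\sum_e\mu_{v,e}=1$. Define
$$L_{v,e}=\{a:\ \mathbf E_z[I_{v,e}(z)\mid z(a)=e]>\mu_{v,e}+\tau\}.$$
The functions $\mathbf 1[z(a)=e]-1/m$, for $a\in A$, are orthogonal and have squared norm at most $1/m$. For $a\in L_{v,e}$, their inner product with $I_{v,e}$ exceeds $\tau/m$. Bessel's inequality gives $|L_{v,e}|\le m/\tau^2$.

Expression (2) is at most
$$\mathbf E_{v|w}[\mu_{v,e}]+\tau+\max_b\Pr_{v|w}[b\in\pi_{vw}(L_{v,e})].$$
For fixed $e$, label each $w$ by a maximizing $b$, and each $v$ by a random element of $L_{v,e}$ if there is one. This shows that the last term has mean at most $2^{-\gamma t}m/\tau^2$ over $w$. The welfare is therefore at most $1/m+\tau+2^{-\gamma t}m/\tau^2$. Choosing first $\tau$ and then $t$ makes this arbitrarily close to $1/m$. $\square$

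## 4 Positive Submodular Externalities

We now turn to monotone submodular utilities. Our algorithm is guided by the following linear program:
$$\begin{aligned}
\max\quad&\sum_{i\in N}\sum_{e\in E}z_{i,e}\\
\text{s.t.}\quad&z_{i,e}\le x_{i,e}\,u_{i,e}(T)+\sum_{j\in N}x_{j,e}\,u_{i,e}(j\mid T)&&\forall i\in N,\ e\in E,\ T\subseteq N,\\
&\sum_{e\in E}x_{i,e}\le1&&\forall i\in N,\\
&x\ge0.
\end{aligned}\tag{3}$$

To see that this is a relaxation, let $x$ be the incidence vector of a profile. The right-hand side of the first constraint is always non-negative. If $i$ is on $e$, it equals $u_{i,e}(T)+\sum_{j\in S_e}u_{i,e}(j\mid T)$, which is at least $u_{i,e}(S_e\cup T)\ge u_{i,e}(S_e)$.

For additive utilities, the tightest of these constraints reads $z_{i,e}\le v_{iie}x_{i,e}+\sum_{j\ne i}v_{ije}\min\{x_{i,e},x_{j,e}\}$. We then recover the relaxation of [11].

### 4.1 An LP-Rounding Algorithm

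The algorithm has a parameter $k\le m$, which equals $m$ until Section 6. Put
$$\varepsilon=\frac1{\ln\ln k},\qquad\lambda=\frac{\ln k}{\ln\ln k},\qquad\kappa=\frac{(1-2\varepsilon)^2\,\lambda}{\lambda+\ln(1+\lambda k)}.$$
We assume that $k$ is large enough that $\varepsilon<1/4$ and $\varepsilon^2\lambda>1$. As $k\to\infty$,
$$\lambda/\kappa\sim\ln k\qquad\text{and}\qquad\ln(1+\varepsilon\lambda)\sim\ln(\varepsilon^2\lambda)\sim\ln\ln k. \tag{4}$$

A *fractional assignment* is a matrix $x\in\mathbb R_{\ge0}^{N\times E}$ with row sums at most $1$, in which at most $k$ columns are strictly positive and all other columns are zero. We denote the incidence vector of an optimal profile by $x^*$.

An event has *odds* $o$ if its probability is $o/(1+o)$. Given $x$ and $\theta>0$, let $R_e(\theta)$ be a random set that contains each player $j$ independently with odds $x_{j,e}/(\lambda\theta)$. Define
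$$M_{i,e}(\theta)=\mathbf E[u_{i,e}(R_e(\theta))]\qquad\text{and}\qquad Z(x)=\sum_{i,e}\int_0^{\varepsilon x_{i,e}}M_{i,e}(\theta)\,d\theta .$$

We use two procedures. The first turns $x$ into a profile. The second selects one constraint of (3) for each pair $(i,e)$ and adds up their right-hand sides.

> **Algorithm 1** ROUND($x$)
>
> 1. Independently for each facility $e$, draw $\theta_e$ uniformly from $(0,1]$, and then draw a set $R_e$ distributed as $R_e(\theta_e)$. The players in $R_e$ are *invited* by $e$. Player $i$ is *anchored* at $e$ if $\theta_e\le\varepsilon x_{i,e}$.
> 2. Each anchored player goes to the first facility at which she is anchored.
> 3. Each other player independently goes to a uniformly random facility among those that invited her. If there is none, she goes to a uniformly random facility in $E$.

> **Algorithm 2** SAMPLE($x$)
>
> 1. For each player $i$ and each non-zero column $e$, draw $\sigma\in(0,\varepsilon]$ with density $\lambda/((1+\lambda\sigma)\ln(1+\varepsilon\lambda))$. Then draw a set $T_{i,e}$ distributed as $R_e(\sigma x_{i,e})$.
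> 2. Return the coefficient matrix $g$ of the linear function
> $$\langle g,y\rangle=\sum_{i,e}\Big(y_{i,e}\,u_{i,e}(T_{i,e})+\sum_jy_{j,e}\,u_{i,e}(j\mid T_{i,e})\Big),$$
> where $e$ ranges over the non-zero columns of $x$.

We write $\bar g(x)$ for the expectation of $g$.

**Theorem 2.** *There is a randomized polynomial-time $(1+o(1))\frac{\ln m}{\ln\ln m}$-approximation algorithm for MAX-CG-POS-SUB in the value oracle model, where $o(1)$ refers to $m\to\infty$.*

*Proof.* We combine three lemmas that are proved below. If all entries of $x$ are positive, then $\langle\bar g(x),x^*\rangle\ge OPT$, because (3) is a relaxation. By (1), the entries of $g$ lie in $[0,2nU]$. Lemma 1 therefore yields a random fractional assignment $x$ with $\mathbf E\langle\bar g(x),x\rangle\ge(1-2\varepsilon)OPT$.

We output ROUND($x$). By Lemmas 2 and 3, its expected welfare is at least
$$\kappa\,\mathbf E[Z(x)]\ \ge\ \frac{\kappa\ln(1+\varepsilon\lambda)}{\lambda}\,(1-2\varepsilon)\,OPT.$$
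The claim follows from (4). $\square$

**Lemma 1.** *Suppose that, for every strictly positive matrix $x$ with row sums $1$, we can sample in polynomial time a matrix $g\in[0,3nU]^{N\times E}$ whose mean satisfies $\langle\bar g(x),x^*\rangle\ge(1-\varepsilon)OPT$. Then we can compute in polynomial time a random such matrix $x$ with $\mathbf E\langle\bar g(x),x\rangle\ge(1-2\varepsilon)OPT$.*

*Proof.* Let $Q=\lceil36n^4\varepsilon^{-2}\ln m\rceil$. For $t=1,\dots,Q$, let $x^t$ have row sums $1$ and entries
$$x^t_{i,e}\ \propto\ \exp\Big(\frac{\sqrt{(\ln m)/Q}}{3nU}\sum_{t'<t}g^{t'}_{i,e}\Big),$$
and sample $g^t$ at $x^t$. Each row runs the exponential weights algorithm on gains in $[0,3nU]$. On every sequence of such gains, its regret is at most $6nU\sqrt{Q\ln m}$ [8, Theorem 2.2]. Summing over the rows gives
$$\frac1Q\sum_t\langle g^t,x^t\rangle\ \ge\ \frac1Q\sum_t\langle g^t,x^*\rangle-\varepsilon U.$$
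Given the past, $g^t$ has mean $\bar g(x^t)$. Take expectations, use $U\le OPT$, and return $x^t$ for a uniformly random $t$. $\square$

**Lemma 2.** *For every fractional assignment $x$, the expected welfare of ROUND($x$) is at least $\kappa Z(x)$.*

*Proof.* Fix $i$ and $e$. For each player $j$, let $G_j$ be the event that $\theta_f>\varepsilon x_{j,f}$ for all $f\ne e$. Let $C_j$ be the number of facilities $f\neq e$ that invite $j$. All of these are independent of $(\theta_e,R_e)$.

A union bound gives $\Pr[G_j]\ge1-\varepsilon$. The function $z\mapsto z\ln(1+\lambda/z)$ is increasing and concave, and row $j$ has at most $k$ non-zero entries. Hence
$$\mathbf E[C_j]\le\sum_f\int_0^1\frac{x_{j,f}}{x_{j,f}+\lambda\theta}\,d\theta=\sum_{f:\,x_{j,f}>0}\frac{x_{j,f}}\lambda\ln\Big(1+\frac\lambda{x_{j,f}}\Big)\le\frac{\ln(1+\lambda k)}\lambda .$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\Big[\frac{\mathbf 1[G_i\cap G_j]}{1+C_j}\Big]\ \ge\ \frac{\Pr[G_i\cap G_j]^2}{1+\mathbf E[C_j]}\ \ge\ \kappa. \tag{5}$$

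Now condition on a value $\theta_e\le\varepsilon x_{i,e}$ and on $R_e=R$. On the event $G_i$, which has probability at least $1-\varepsilon\ge\kappa$, player $i$ goes to $e$. On the event $G_j$, a player $j\in R$ goes to $e$ with probability at least $1/(1+C_j)$. By (5), for each $j\in R\setminus\{i\}$, both $i$ and $j$ go to $e$ with probability at least $\kappa$.

Monotonicity and submodularity give
$$u_{i,e}(S_e)\ \ge\ u_{i,e}(S_e\cap R)\ \ge\ u_{i,e}(\emptyset)+\sum_{j\in S_e\cap R}u_{i,e}(j\mid R\cap[j-1]).$$
All terms are non-negative, and they would add up to $u_{i,e}(R)$ if the sum ranged over all of $R$. So the conditional expectation of $\mathbf 1[s_i=e]\,u_{i,e}(S_e)$ is at least $\kappa\,u_{i,e}(R)$. Average over $R$, integrate over $\theta_e$, and sum over $i$ and $e$. $\square$

**Lemma 3.** *For every fractional assignment $x$, we have $\langle\bar g(x),x\rangle\le\lambda Z(x)/\ln(1+\varepsilon\lambda)$.*

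The proof rests on the following inequality, which does not require monotonicity.

**Lemma 4.** *Let $u$ be non-negative and submodular, and let $R$ contain each $j$ independently with odds $o_j$. Then $\sum_jo_j\,\mathbf E[u(j\mid R)^+]\le\mathbf E[u(R)]$.*

*Proof.* We have $u(j\mid R)=0$ for $j\in R$, and $o_j\Pr[j\notin R]=\Pr[j\in R]$. By independence, the left-hand side equals $\mathbf E\big[\sum_{j\in R}u(j\mid R\setminus\{j\})^+\big]$. For fixed $R$, let $P\subseteq R$ consist of the elements with a positive term. By submodularity, the sum is at most $u(R)-u(R\setminus P)\le u(R)$. $\square$

*Proof (of Lemma 3).* Fix $i$, a non-zero column $e$, and $\sigma$. The set $T_{i,e}$ contains $j$ with odds $x_{j,e}/(\lambda\sigma x_{i,e})$. By Lemma 4, the term of $(i,e)$ in $\langle g,x\rangle$ has expectation at most $x_{i,e}(1+\lambda\sigma)M_{i,e}(\sigma x_{i,e})$. The mean of this bound over $\sigma$ is
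$$\frac\lambda{\ln(1+\varepsilon\lambda)}\int_0^\varepsilon x_{i,e}M_{i,e}(\sigma x_{i,e})\,d\sigma=\frac\lambda{\ln(1+\varepsilon\lambda)}\int_0^{\varepsilon x_{i,e}}M_{i,e}(\theta)\,d\theta.$$
Summing over $i$ and $e$ proves the claim. $\square$

### 4.2 A Matching Hardness Result

**Theorem 3.** *For every $\delta>0$ and every sufficiently large fixed $m$, it is NP-hard to approximate MAX-CG-POS-SUB with $m$ facilities within $(1-\delta)\frac{\ln m}{\ln\ln m}$, even if all utilities are explicitly given coverage functions.*

Let $\Psi$ be a label cover instance with $|A|\le m$, and let $r\ge2$ be an integer with $2^r\le m$. We identify $E$ with $\mathbb Z_m$ and $A$ with a subset of $\mathbb Z_m$. The game $\Gamma(\Psi,r)$ has two kinds of players.

There is a *label player* $(v,z)$ with zero utility for each $v\in V$ and $z\in\mathbb Z_m$. A profile defines the *lists*
$$L_{v,e}=\{a\in A:\ (v,a+e)\in S_e\}.$$
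Each $v$ has $m$ label players, so $\sum_e|L_{v,e}|\le m$.

There is a *test player* $(w,d,F,h)$ for each $w\in W$, each *scale* $d\in\{2,4,\dots,2^r\}$, each set $F$ of $d$ facilities, and each map $h:B\to F$. Her *weight* is the probability of drawing $(w,F,h)$ when $F$ and $h$ are uniform. Thus every scale has total weight $1$. Her utility is zero outside $F$. On $e\in F$, it is her weight times
$$\varphi_e=\Pr_{v|w}\big[\,h(\pi_{vw}(a))=e\text{ for some }a\in L_{v,e}\,\big].$$
This is a coverage function of $S_e$. Its universe consists of the edges at $w$, and player $(v,a+e)$ covers $vw$ if $h(\pi_{vw}(a))=e$. For fixed $m$ and fixed alphabets, the game has polynomial size.

A good labeling serves all $r$ scales at once. Without one, lists of size $y$ will essentially help only the scales between $y$ and $ry$, of which there are about $\log_2r$.

*Proof (of Theorem 3).* Given a labeling, put $(v,z)$ on $z-a_v$, so that $L_{v,e}=\{a_v\}$ for all $e$. Put $(w,d,F,h)$ on $e=h(b_w)$. Then $\varphi_e$ is at least the fraction of satisfied edges at $w$. Hence
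$$OPT\ge r\cdot\mathrm{val}(\Psi). \tag{6}$$
Lemma 7 below shows that
$$OPT\le\log_2r+7+r^22^{r-1}\,\mathrm{val}(\Psi). \tag{7}$$

Apply Fact 3 with a small constant $\eta>0$ in place of $\delta$ and with the largest power of two $q\le m$. Let $r=\lfloor(1-2\eta)\log_2m\rfloor$. If $\mathrm{val}(\Psi)\le q^{-1+\eta}\le2m^{-1+\eta}$, then the last term in (7) is at most $r^2m^{-\eta}$, which is at most $1$ for large $m$. It is therefore NP-hard to distinguish $OPT\ge(1-\eta)r$ from $OPT\le\log_2r+8$. The ratio of these bounds is $(1-\eta)(1-2\eta)(1-o(1))\ln m/\ln\ln m$, and $\eta$ is arbitrary. $\square$

It remains to prove (7). In what follows, $\mathbf E_d$ denotes the expectation over a random $w$, a uniform facility $e$, a uniform set $F$ of size $d$ that contains $e$, and a uniform map $h:B\to F$.

**Lemma 5.** *Let $s$ be a profile, and let $y_e(w)\ge0$ be numbers with $\sum_ey_e(w)\le m$ for every $w$. Then*
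$$\Pi(s)\le\log_2r+5+\sum_dd\cdot\mathbf E_d\Big[\Big(\varphi_e-\frac{y_e(w)}d-\frac1r\Big)^+\Big].$$

*Proof.* Call the test players with the same $(w,d,F)$ a *class*, and fix a class. For $e\in F$, let $\rho_e$ be the fraction of the class that is on $e$. Put
$$\mu_e=\min\{1,y_e(w)/d\}\qquad\text{and}\qquad\Delta_e=\mathbf E_h\big[(\varphi_e-y_e(w)/d-1/r)^+\big].$$
Since $\varphi_e\le1$ and $\sum_e\rho_e\le1$, the welfare of the class divided by its weight is at most
$$\sum_{e\in F}\Big(\rho_e\Big(\mu_e+\frac1r\Big)+\Delta_e\Big)\ \le\ \frac2r+\sum_{e\in F}\rho_e\,\mu_e\,\mathbf 1[\mu_e>1/r]+\sum_{e\in F}\Delta_e. \tag{8}$$

We average over $w$ and $F$, using $\Pr[e\in F]=d/m$, and sum over the $r$ scales. The first term contributes $2$, and the third contributes the sum in the statement.

In the second term we use $\rho_e\le1$. For fixed $w$ and $e$, with $y=y_e(w)$, we have
$$\sum_dd\,\mu_e\,\mathbf 1[\mu_e>1/r]=\sum_{d\le y}d+\sum_{y<d<ry}y\ \le\ 2y+(\log_2r+1)\,y,$$
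because the scales are powers of two. The mean of $y_e(w)$ over $e$ is at most $1$. So the second term contributes at most $\log_2r+3$. $\square$

**Lemma 6.** *Let $L_{v,e}\subseteq A$ be any sets with $|L_{v,e}|\le Y$ and $\sum_e|L_{v,e}|\le m$. Define*
$$y_e(w)=\mathbf E_{v|w}|L_{v,e}|\qquad\text{and}\qquad X_e=\mathbf E_{v|w}\big|\{a\in L_{v,e}:h(\pi_{vw}(a))=e\}\big|.$$
*Then, for every scale $d$,*
$$d\cdot\mathbf E_d\big[(X_e-y_e(w)/d-1/r)^+\big]\le\tfrac12\,rY\,\mathrm{val}(\Psi).$$

*Proof.* Let $p_e(w,b)=\mathbf E_{v|w}|L_{v,e}\cap\pi_{vw}^{-1}(b)|$. Let $b_e(w)$ be a label $b$ that maximizes this quantity, and let $p^*_e(w)$ be the maximum. Then
$$\sum_bp_e(w,b)=y_e(w)\qquad\text{and}\qquad X_e=\sum_bp_e(w,b)\,\mathbf 1[h(b)=e].$$
Over the choice of $h$, the variable $X_e$ has mean $y_e(w)/d$ and variance at most $y_e(w)p^*_e(w)/d$. Every real $z$ satisfies $(z-1/r)^+\le rz^2/4$. It therefore suffices to show that
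$$\mathbf E_{w,e}[y_e(w)\,p_e^*(w)]\le2Y\,\mathrm{val}(\Psi). \tag{9}$$

We construct a labeling by correlated sampling. Draw an infinite sequence of independent uniform pairs $(e,\theta)\in E\times(0,Y]$. Vertex $v$ selects the first pair with $\theta\le|L_{v,e}|$ and takes a uniform label from $L_{v,e}$. Vertex $w$ selects the first pair with $\theta\le y_e(w)$ and takes the label $b_e(w)$. A vertex that selects no pair is labeled arbitrarily.

Consider an edge $vw$ and the first pair that is acceptable to at least one endpoint. This pair has facility $e$ and is selected by both endpoints with probability
$$\frac{\min\{|L_{v,e}|,\,y_e(w)\}}{\sum_f\max\{|L_{v,f}|,\,y_f(w)\}}\ \ge\ \frac{|L_{v,e}|\,y_e(w)}{2mY}.$$
Here we used that both numbers in the minimum are at most $Y$. (If the denominator is zero, then so is the lower bound.) Hence $vw$ is satisfied with probability at least
$$\frac1{2mY}\sum_ey_e(w)\,\big|L_{v,e}\cap\pi_{vw}^{-1}(b_e(w))\big|.$$
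Averaging over the edges gives (9). $\square$

**Lemma 7.** *The game $\Gamma(\Psi,r)$ satisfies (7).*

*Proof.* Fix a profile and let $Y=2^r$. Call a list *long* if it has more than $Y$ elements, and *short* otherwise. For each $v$, at most a $1/Y$ fraction of the $m$ lists is long. Define $y_e(w)$ and $X_e$ as in Lemma 6, with each long list replaced by the empty set. Then
$$\varphi_e\le X_e+\Pr_{v|w}[L_{v,e}\text{ is long}].$$
By Lemmas 5 and 6,
$$\Pi(s)\le\log_2r+5+\sum_d\Big(\tfrac12rY\,\mathrm{val}(\Psi)+\frac dY\Big)\le\log_2r+7+r^22^{r-1}\mathrm{val}(\Psi).\qquad\square$$

## 5 Mixed Submodular Externalities

Without monotonicity, the players anchored at a facility may harm each other. If each of them attends with probability $\rho$, we can guarantee about a $\rho(1-\rho)$ fraction of their value. This costs a factor of 4, and we show that the loss is necessary.

**Theorem 4.** *There is a randomized polynomial-time $(4+o(1))\frac{\ln m}{\ln\ln m}$-approximation algorithm for MAX-CG-MIX-SUB in the value oracle model, where $o(1)$ refers to $m\to\infty$.*

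*Proof.* We change ROUND in two ways. Facility $e$ invites $j$ with odds $\min\{\varepsilon,x_{j,e}/(\lambda\theta_e)\}$. Moreover, every player tosses an independent fair coin, and she can be anchored only if it shows heads.

In SAMPLE, we draw $\sigma$ from $J=[1/(\varepsilon\lambda),\varepsilon]$ with density $1/(\sigma\ln(\varepsilon^2\lambda))$. The set $T_{i,e}$ contains each $j$ independently with odds
$$o_j=\frac{\min\{x_{i,e},x_{j,e}\}}{\lambda\sigma x_{i,e}}\le\varepsilon.$$
Let $\iota(i,j,e)$ be whichever of $i$ and $j$ has the smaller entry in column $e$ of $x$, with ties broken arbitrarily. We define $g$ by
$$\langle g,y\rangle=\sum_{i,e}\Big(y_{i,e}\,u_{i,e}(T_{i,e})+\sum_jy_{\iota(i,j,e),e}\;u_{i,e}(j\mid T_{i,e})^+\Big).$$

By (1), the entries of $g$ lie in $[0,3nU]$. All terms of $\langle g,x^*\rangle$ are non-negative. If the optimal profile puts the set $S\ni i$ on $e$, then the term of $(i,e)$ is at least $u_{i,e}(S\cup T_{i,e})$ by submodularity. By Fact 1, its expectation is at least $(1-\varepsilon)u_{i,e}(S)$. Thus Lemma 1 applies.

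Let $M'_{i,e}(\sigma)=\mathbf E[u_{i,e}(T_{i,e})\mid\sigma]$ and $Z'(x)=\sum_{i,e}x_{i,e}\int_JM'_{i,e}(\sigma)\,d\sigma$. Given $\sigma$, Lemma 4 bounds the expected term of $(i,e)$ in $\langle g,x\rangle$ by $x_{i,e}(1+\lambda\sigma)M'_{i,e}(\sigma)$. Since $1+\lambda\sigma\le(1+\varepsilon)\lambda\sigma$ on $J$, we obtain
$$\langle\bar g(x),x\rangle\le\frac{(1+\varepsilon)\lambda}{\ln(\varepsilon^2\lambda)}\,Z'(x). \tag{10}$$
We claim that the modified rounding satisfies
$$\mathbf E[\Pi(s)]\ge\big(\tfrac14-\varepsilon\big)\,\kappa\,Z'(x). \tag{11}$$
The theorem follows from Lemma 1 together with (4), (10) and (11).

To prove (11), fix $i$, a non-zero column $e$, and $\theta_e=\sigma x_{i,e}$ with $\sigma\in J$. Write $u=u_{i,e}$, and let $T$ be distributed as $T_{i,e}$ given $\sigma$. Put
$$\beta_j=\mathbf E\big[\mathbf 1[j\in T]\,u(j\mid T\cap[j-1])\big],\qquad\text{so that}\qquad M'_{i,e}(\sigma)=u(\emptyset)+\sum_j\beta_j.$$

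Condition on the whole vector $\theta$ of thresholds. The players now choose their facilities independently. Let $P_j$ be the probability that $j$ goes to $e$. With $G_j$ and $C_j$ as in Lemma 2, let
$$c_j=\mathbf 1[G_j]\cdot\mathbf E\big[1/(1+C_j)\mid\theta\big]\in[0,1].$$
Facility $e$ invites $j$ with odds at least $o_j$. Further, $j$ can reach $e$ only by being anchored there, by being invited, or by the final uniform choice. Hence
$$c_j\Pr[j\in T]\ \le\ P_j\ \le\ \tfrac12+\varepsilon+\tfrac1m\ \le\ \tfrac12+2\varepsilon .$$
Also $P_i\ge\frac12\mathbf 1[G_i]$, because $\theta_e\le\varepsilon x_{i,e}$.

Obtain $T'$ from $T$ by deleting all $j$ with $\beta_j<0$ and keeping each other $j$ independently with probability $c_j$. Submodularity gives
$$u(T')\ge u(\emptyset)+\sum_{j\in T'}u(j\mid T\cap[j-1]),$$
and so $\mathbf E[u(T')]\ge u(\emptyset)+\sum_jc_j\beta_j^+$.

The set $T'$ contains each $j$ independently with probability at most $P_j$. Therefore $S_e$ is distributed as $T'\cup T''$, where $T''$ is independent of $T'$ and contains each $j$ with probability at most $P_j$. Since $u$ ignores $i$, the value $u(S_e)$ is independent of $s_i$ given $\theta$. Fact 1 now gives
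$$\mathbf E\big[\mathbf 1[s_i=e]\,u(S_e)\mid\theta\big]\ \ge\ \tfrac12\,\mathbf 1[G_i]\,\big(\tfrac12-2\varepsilon\big)\Big(u(\emptyset)+\sum_jc_j\beta_j^+\Big).$$

Inequality (5) remains valid, because invitations have only become less likely. It states that $\mathbf 1[G_i]\,c_j$ has mean at least $\kappa$ over the thresholds other than $\theta_e$. We also have $\Pr[G_i]\ge\kappa$. The right-hand side therefore has mean at least $(\frac14-\varepsilon)\kappa M'_{i,e}(\sigma)$. Integrating over $\theta_e=\sigma x_{i,e}$ and summing over $i$ and $e$ proves (11). $\square$

**Theorem 5.** *For every $\delta>0$ and every sufficiently large fixed $m$, it is NP-hard to approximate MAX-CG-MIX-SUB with $m$ facilities within $(4-\delta)\frac{\ln m}{\ln\ln m}$, even if the utilities are given by explicit formulas.*

*Proof.* In $\Gamma(\Psi,r)$, multiply the utility of a test player $i$ in class $K$ by
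$$\psi(S)=1-|(S\cup\{i\})\cap K|/|K|.$$
Up to her weight, her utility on $e\in F$ is now the non-negative function $\varphi_e(S)\psi(S)$. The marginal value of a label player $j$ is $\varphi_e(j\mid S)\psi(S)$. That of another member of $K$ is $-\varphi_e(S)/|K|$, and all remaining marginal values are zero. Each of these is non-increasing in $S$, so the utility is submodular.

The profile used for (6) puts a $1/d$ fraction of each class on each facility of $F$. Hence
$$OPT\ge\sum_d(1-1/d)\,\mathrm{val}(\Psi)\ge(r-1)\,\mathrm{val}(\Psi).$$

In an arbitrary profile, the utilities of a class on $e$ are multiplied by $1-\rho_e$. In the second term of (8), we may thus replace $\rho_e$ by $\rho_e(1-\rho_e)\le\frac14$. Consequently (7) holds with $\frac14\log_2r$ in place of $\log_2r$. The parameters from the proof of Theorem 3 give the claim. $\square$

## 6 Variations on the Problem

**Few Players.** When there are more facilities than players, the guarantees improve.

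**Proposition 1.** *Theorems 2 and 4 hold with $k=\min\{m,n\}$ in place of $m$, where $o(1)$ refers to $k\to\infty$.*

*Proof.* Let $k=n<m$. Both versions of SAMPLE make sense for any strictly positive matrix, so Lemma 1 still yields a matrix $x$. We only need to reduce its number of non-zero columns to $n$.

By averaging polynomially many samples, compute $\hat g$ with $\mathbf E\|\hat g-\bar g(x)\|_\infty\le\varepsilon U/n$. Find a basic optimal solution of
$$\max\ \sum_et_e\sum_i\hat g_{i,e}x_{i,e}\qquad\text{s.t.}\qquad\sum_et_ex_{i,e}\le1\quad\forall i\in N,\qquad t\ge0.$$
It has at most $n$ non-zero entries, so $x'_{i,e}=t_ex_{i,e}$ is a fractional assignment. The all-ones vector is feasible, and hence $\langle\hat g,x'\rangle\ge\langle\hat g,x\rangle$.

Column $e$ of $\bar g(x)$ depends only on the ratios between the entries in column $e$ of $x$. Therefore
$$\langle\bar g(x'),x'\rangle=\langle\bar g(x),x'\rangle\ge\langle\bar g(x),x\rangle-2n\|\hat g-\bar g(x)\|_\infty.$$
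The right-hand side has expectation at least $(1-4\varepsilon)OPT$. We round $x'$ and conclude as before. $\square$

**Proposition 2.** *For every $\delta\in(0,1)$, MAX-CG-POS-SUB with coverage utilities and $m$ part of the input has no randomized polynomial-time $(\ln n)^{1-\delta}$-approximation algorithm, unless NP has randomized quasi-polynomial-time algorithms.*

*Proof.* The proofs of (6) and (7) use only two properties of $F$ and $h$. Each facility lies in $F$ with probability $d/m$, and the values of $h$ are uniform and pairwise independent.

Take $\Psi_t$ from Fact 2 with $t=\lceil(\ln\nu)^{1/\delta}\rceil$, and let $m=7^t$ and $r=\lfloor\gamma t/2\rfloor$. Let $F$ range over the cyclic intervals of length $d$. Let $h$ range over the $4^t$ affine maps of $\mathrm{GF}(2^t)$, truncated to $\log_2d$ bits and read as maps into $F$. The game has size $\nu^{O(t)}$, so $\ln n=O(t^{1+\delta})$. By (6) and (7), the gap is $\Omega(t/\log t)$, which grows faster than $(\ln n)^{1-\delta}$. $\square$

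**A Special Case: Concave Externalities in a Social Network.** Suppose that the players are the vertices of an undirected graph in which player $i$ has neighborhood $N_i$, and that
$$u_{i,e}(S)=c_{i,e}\min\{K,\,|S\cap N_i|\} \tag{12}$$
for numbers $c_{i,e}\ge0$ and a common cap $K$. This is a special case of the concave model of [4]. Without the cap, it admits the 2-approximation of [11]. With the cap, Theorem 2 is optimal up to a constant factor, which we do not determine.

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently large fixed $m$, it is NP-hard to approximate the optimal welfare within $c\ln m/\ln\ln m$ for $m$ facilities and utilities of the form (12).*

*Proof.* Take $\Psi_t$ from Fact 2, and put $q=7^t$ and $K=5^t$. It suffices to treat $m=q^2$, since adding facilities of zero utility does not change $OPT$. Fix a constant $p\ge1$ with $1+6(2/3)^p\le2^{\gamma/4}$, and let
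$$r=\lfloor\gamma t/(8p)\rfloor,\qquad Y=2^{\gamma t/2},\qquad\xi=2^{-\gamma t/(4p)}.$$

Identify $A$ with $\mathbb Z_q$ and $E$ with $[q]\times\mathbb Z_q$. We call the first coordinate of a facility its *color*. There is a label player $(v,\chi,z)$ with zero utility for each $v\in V$, each color $\chi$ and each $z\in\mathbb Z_q$.

Test players $(w,d,F,h)$ and their weights are as in Section 4.2, except that $F$ now ranges over the sets of $d$ facilities with distinct colors. The same applies to $\mathbf E_d$. For each neighbor $v$ of $w$ and each $a\in A$, the test player is adjacent to $(v,\chi,a+z)$, where $(\chi,z)=h(\pi_{vw}(a))$. Her utility is zero outside $F$. On $e\in F$, it is her weight times $\varphi_e=\min\{1,|S_e\cap N_i|/K\}$. This has the form (12). Lemmas 5 and 6 remain valid, because $\varphi_e\le1$ and $\Pr[e\in F]=d/m$.

If a labeling satisfies all edges, put $(v,\chi,z)$ on $(\chi,z-a_v)$ and each test player on $h(b_w)$. She meets one friend for each of the $K$ neighbors of $w$, so the welfare is $r$.

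Now let $\mathrm{val}(\Psi_t)\le2^{-\gamma t}$ and fix a profile. For $e=(\chi,z)$, define
$$L_{v,e}=\{a:(v,\chi,a+z)\in S_e\}\qquad\text{and}\qquad y_e(w)=\mathbf E_{v|w}|L_{v,e}|.$$
Again $\sum_e|L_{v,e}|\le m$. Call a list long if it has more than $Y$ elements. We write
$$|S_e\cap N_i|/K=X^{\rm short}+X^{\rm long}+X^{\rm other},$$
where the three terms count friends from short lists, friends from long lists, and friends whose color differs from that of $e$. We split $y_e(w)=y^{\rm short}+y^{\rm long}$ in the same way. Then
$$\Big(\varphi_e-\frac{y_e(w)}d-\frac1r\Big)^+\le\Big(X^{\rm short}-\frac{y^{\rm short}}d-\frac1r\Big)^++\Big|X^{\rm long}-\frac{y^{\rm long}}d\Big|+X^{\rm other}.$$
We bound $d\cdot\mathbf E_d$ of each of the three terms.

*Short lists.* Lemma 6 gives the bound $r2^{-\gamma t/2}$.

*Long lists.* Fix $v$ and a long list $L$ of $v$. Let $\mathrm{col}(w)$ be the probability that two independent uniform elements of $L$ have the same image under $\pi_{vw}$. Two labels at Hamming distance $D(a,a')$ in $[7]^t$ have the same image for at most a $(2/3)^{D(a,a')}$ fraction of the neighbors $w$. For every $a$, Jensen's inequality gives
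$$\frac1{|L|}\sum_{a'\in L}(2/3)^{D(a,a')}\le\Big(\frac1{|L|}\sum_{a'\in A}(2/3)^{pD(a,a')}\Big)^{1/p}=\Big(\frac{(1+6(2/3)^p)^t}{|L|}\Big)^{1/p}\le\xi.$$
Hence $\mathbf E_{w|v}[\mathrm{col}(w)]\le\xi$.

Over the choice of $h$, the number of $a\in L$ with $h(\pi_{vw}(a))=e$ has mean $|L|/d$ and variance at most $|L|^2\mathrm{col}(w)/d$. Its expected absolute deviation, over $w$ and $h$, is thus at most $|L|\sqrt{\xi/d}$. The average list size is at most $1$, so the second term is bounded by $\sqrt{d\xi}$.

*Other colors.* Consider a label player of a neighbor of $w$ whose color differs from that of $e$. Given $e\in F$, her color occurs in $F$ with probability $(d-1)/(q-1)$. In that case she is a friend of the test player with probability $1/d$. The product of these probabilities is at most $1/q$. A uniform facility holds one label player of each $v$ in expectation, so the third term is bounded by $d/q$.

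Lemma 5 now yields
$$\Pi(s)\le\log_2r+5+r^22^{-\gamma t/2}+r\sqrt{2^r\xi}+2^{r+1}/q,$$
which is at most $\log_2r+6$ for large $t$. Since $r=\Theta(\log m)$, the gap $r/(\log_2r+6)$ is $\Omega(\ln m/\ln\ln m)$. $\square$
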